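# Linear Minimax Regret Estimation With Unknown Signal Eigenvectors: An Exact Solution for Common Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Eldar and Merhav found the linear minimax regret estimator of an $m$-dimensional random vector $x$ from $y=Hx+w$, assuming that the covariance $C_x$ shares a known eigenbasis with $H^*C_w^{-1}H$. We remove this assumption when the eigenvalues of $C_x$ have common bounds. For every known $H$ of full column rank and every known noise covariance $C_w>0$, the linear minimax regret estimator over $lI\le C_x\le uI$ is given exactly by a second-order cone program with $O(m^2)$ constraints. The reason is that a worst covariance mixes the eigenvectors of $H^*C_w^{-1}H$ only in disjoint pairs.

The same program is exact for other bands $L\le C_x\le U$, provided that the two extreme covariances of the matched-filter output commute and satisfy one of two explicit conditions. For a spectral-norm ball on that output covariance, the solution has a closed form. Finally, for Gaussian signal and noise, we show that linear estimators are asymptotically minimax among all estimators as $m\to\infty$. This requires that the two extreme covariances commute, and that they and their difference have spectra in a fixed compact subset of $(0,\infty)$.

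## 1 Introduction

The linear minimum mean-squared error (MMSE) estimator depends on the signal covariance, which is seldom known exactly. The classical remedy is to minimize the worst-case mean-squared error (MSE) over a set of covariances [2]. Eldar and Merhav [1] proposed minimizing instead the worst-case *regret*, the excess MSE over the best linear estimator that knows the covariance.

Their main result [1, Theorem 3] is a closed form for this estimator. It assumes that the eigenvectors of $C_x$ are known and diagonalize $H^*C_w^{-1}H$, so that only the eigenvalues are uncertain. They ask for an extension to more general $H$, and for the loss relative to nonlinear estimators in the vector model. The first question is difficult because the regret is convex in $C_x$. Without a common eigenbasis, merely evaluating the worst-case regret means maximizing a convex function over a set with a continuum of extreme points.

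Later work treats the MSE ratio [3] and uncertain noise covariances [4], again with prescribed eigenvectors. Mittelman and Miller [5] avoid joint diagonalizability by adopting a modified regret criterion. Nietert and Kuhn [6] give an exact convex reformulation of minimax regret regression over a Wasserstein ball. Their ball perturbs the joint law of the data, so it does not keep $H$ and $C_w$ fixed. We know of no earlier exact solution for the regret of [1] with general $H$ and unknown signal eigenvectors.

After formulating the problem in Section 2, we give such a solution in Section 3. It covers $lI\le C_x\le uI$ for every $H$ of full column rank, and further bands that satisfy the conditions of Theorem 1. It consists of the scalar constraints of [1] and at most one additional constraint for each pair of modes.

The main step is to show that the inner maximization is a weighted matching problem. Pairs of eigenvectors also appear in the Bloomfield–Watson–Knott inequality [7, 8], where the order of the eigenvalues fixes the pairing. Here the pairing depends on the estimator. The Marcus–de Oliveira problem, recently settled when one spectrum lies on a line or circle [9], likewise compares a unitary orbit with matchings. We do not use these results.

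In Section 4 we show that assuming the eigenvectors to be known can understate the minimax regret by an arbitrarily large factor. In Section 5 we turn to nonlinear estimators for Gaussian data. Under commutation and boundedness assumptions on the endpoints of the band, their relative advantage vanishes with the dimension. This is a regret analogue of Pinsker's theorem [10].

## 2 Problem Formulation

We write $(\cdot)^*$ for the conjugate transpose, $\le$ for the semidefinite order, $\|\cdot\|$ for the Euclidean or spectral norm, and $[X,Y]=XY-YX$. We work over $\mathbb C$. The results also hold for real data, since the worst covariances of Section 3 can be taken real and Appendix B applies with orthogonal matrices.

Let

$$y=Hx+w, \tag{1}$$

where $H$ is a known $n\times m$ matrix of rank $m$, the vectors $x,w$ have zero mean and are uncorrelated, and $C_w>0$ is known. Of the signal covariance we know only that

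$$L\le C_x\le U, \tag{2}$$

where $L\ge0$ and $U-L>0$. We denote by $R_{\rm lin}$ the smallest worst-case regret of a linear estimator over (2).

Put $T=H^*C_w^{-1}H$. The matched-filter output $r=H^*C_w^{-1}y$ has covariance $S=T+TC_xT$, so (2) is equivalent to

$$A\le S\le B,\qquad A=T+TLT,\quad B=T+TUT. \tag{3}$$

The residual $y-HT^{-1}r$ is a function of $w$ that is uncorrelated with both $x$ and $r$. Including it in a linear estimator only adds to the MSE. We may therefore write

$$\hat x=(T^{-1}-K)r .$$

The linear MMSE estimator has $K=S^{-1}$, and its MSE is $\operatorname{Tr}(T^{-1}-S^{-1})$. By the orthogonality principle, the regret is

$$\mathcal R(K,S)=\operatorname{Tr}\big((K-S^{-1})S(K-S^{-1})^*\big)=\operatorname{Tr}(KSK^*)-2\operatorname{Re}\operatorname{Tr}K+\operatorname{Tr}S^{-1}. \tag{4}$$

If $S$ is random, the mean of (4) is minimized at $K=(ES)^{-1}$. The minimax theorem [11] thus gives

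$$R_{\rm lin}=\max\big\{E\operatorname{Tr}S^{-1}-\operatorname{Tr}(ES)^{-1}\big\}, \tag{5}$$

where the maximum is over probability distributions on the band (3).

We assume throughout that the two *endpoints* commute:

$$A=V\operatorname{diag}(a_i)V^*,\qquad B=V\operatorname{diag}(b_i)V^*,\qquad 0<a_i<b_i, \tag{6}$$

with $V$ unitary. We call the indices $i$ *modes*. The true covariance need not commute with anything.

The data of [1, Theorem 3] always satisfy (6) when $l_i<u_i$. There $V$ diagonalizes $T,L,U$, with eigenvalues $\lambda_i,l_i,u_i$, so that

$$a_i=\lambda_i(1+\lambda_il_i),\qquad b_i=\lambda_i(1+\lambda_iu_i). \tag{7}$$

The uncertainty set of [1] is the part of (3) on which $V^*SV$ is diagonal.

Finally, let

$$\kappa_i=\frac{b_i}{a_i},\qquad \mu_i=\frac1{a_i}-\frac1{b_i},\qquad c_{ij}=(\kappa_i-\kappa_j)(\mu_j-\mu_i),\qquad \rho(k,s)=\frac{(ks-1)^2}{s}.$$

Here $\kappa_i$ measures the relative uncertainty in the output variance of mode $i$, $\mu_i$ is the range of its MMSE, and $\rho$ is the scalar regret. We call a pair of modes *discordant* if $c_{ij}>0$.

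## 3 Minimax Regret

**Theorem 1 (Minimax regret estimator).** *Consider the model (1)–(2), with endpoints satisfying (6). Let $R_0$ be the value of the convex program*

$$\min_{k,t\in\mathbb R^m}\ \sum_{i=1}^m t_i \tag{8}$$

*subject to*

$$\xi_i:=t_i-\rho(k_i,a_i)\ge0,\qquad \eta_i:=t_i-\rho(k_i,b_i)\ge0,\qquad 1\le i\le m, \tag{9}$$

$$\sqrt{\kappa_j(\eta_i+\xi_j)}+\sqrt{\kappa_i(\xi_i+\eta_j)}\ \ge\ \sqrt{c_{ij}}\qquad\text{for every discordant pair.} \tag{10}$$

*Then $R_{\rm lin}\ge R_0$. Suppose in addition that one of the following holds:*

1. *there are real $\alpha,\beta,\gamma$ such that $b_i-a_i=\alpha a_i^2+\beta a_ib_i+\gamma b_i^2$ for all $i$;*
2. *there is no discordant pair.*

*Then $R_{\rm lin}=R_0$, and the unique linear minimax regret estimator is*

$$\hat x=\big(T^{-1}-V\operatorname{diag}(k_i)V^*\big)H^*C_w^{-1}y, \tag{11}$$

*where $k$ solves (8)–(10).*

The functions $\xi_i,\eta_i$ are concave quadratics. Introducing one variable for each square root therefore turns (8)–(10) into a second-order cone program with $O(m^2)$ constraints.

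*Proof.* The proof has three parts. We first reduce to diagonal $K$ and to covariances indexed by projections. We then show that (8)–(10) solves the problem restricted to projections that couple modes in pairs. Last, we show that under either condition the restriction does not change the solution. We work in the basis $V$.

**Reduction to projections.** The worst-case regret is strictly convex and coercive in $K$, so it has a unique minimizer. As in [1], conjugation by a diagonal sign matrix leaves the problem unchanged, so the minimizer is diagonal. Complex conjugation also leaves the problem unchanged, so the minimizer is real. Hence $K=\operatorname{diag}(k_i)$ with $k\in\mathbb R^m$.

Let $D=B-A$. The band consists of the matrices $A+D^{1/2}XD^{1/2}$ with $0\le X\le I$. Since (4) is convex in $S$, its maximum is attained at an extreme point

$$S_P=A+D^{1/2}PD^{1/2},$$

where $P$ is an orthogonal projection.

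Write $P=QQ^*$ with $Q^*Q=I$, and let $N=\operatorname{diag}(\kappa_i)=I+DA^{-1}$. The matrix inversion lemma gives

$$S_P^{-1}=A^{-1}-A^{-1}D^{1/2}Q(Q^*NQ)^{-1}Q^*D^{1/2}A^{-1}.$$

Since $DA^{-2}=\operatorname{diag}(\mu_i)N$, we get $\operatorname{Tr}S_P^{-1}=\operatorname{Tr}A^{-1}-\sum_i\mu_iP'_{ii}$, where $P'$ is the orthogonal projection onto the range of $N^{1/2}P$. Also $\rho(k_i,b_i)-\rho(k_i,a_i)=k_i^2(b_i-a_i)-\mu_i$. Substituting in (4),

$$\mathcal R(K,S_P)=\sum_i\big[(1-P_{ii})\rho(k_i,a_i)+P_{ii}\,\rho(k_i,b_i)\big]+\sum_i\mu_i(P_{ii}-P'_{ii}). \tag{12}$$

**Paired projections.** Call $P$ *paired* if, after a permutation of the modes, it is block diagonal with blocks of size at most two.

**Lemma 1.** *For fixed $k\in\mathbb R^m$, the maximum of $\mathcal R(K,S_P)$ over paired $P$ equals the minimum of $\sum_it_i$ subject to (9) and (10).*

*Proof.* The sum (12) is additive over blocks. A block $\{i\}$ contributes at most

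$$e_i=\max\{\rho(k_i,a_i),\rho(k_i,b_i)\},$$

and this value is attained. A nondiagonal block $\{i,j\}$ has rank one. If its diagonal is $(p,1-p)$ and $\nu=p\kappa_i+(1-p)\kappa_j$, then $P'_{ii}=p\kappa_i/\nu$, and the block contributes

$$\phi_{ij}(p)=p\,[\rho(k_i,b_i)+\rho(k_j,a_j)]+(1-p)[\rho(k_i,a_i)+\rho(k_j,b_j)]+\frac{c_{ij}\,p(1-p)}{\nu}. \tag{13}$$

Let $e_{ij}=\max_{0\le p\le1}\phi_{ij}(p)$. Form the graph whose edges are the pairs with positive weight $e_{ij}-e_i-e_j$. Every edge is discordant, and its maximizing $p$ lies in $(0,1)$. The maximum in the lemma is $\sum_ie_i$ plus the largest weight of a matching in this graph.

Constraint (9) says that $t_i\ge e_i$. Given (9), the inequality $t_i+t_j\ge\phi_{ij}(p)$ for $0<p<1$ reads

$$c_{ij}\le\nu\left(\frac{\eta_i+\xi_j}{1-p}+\frac{\xi_i+\eta_j}{p}\right). \tag{14}$$

The infimum over $p$ of the right side is the square of the left side of (10). Thus (9) and (10) say exactly that $t_i\ge e_i$ and $t_i+t_j\ge e_{ij}$ for all $i\ne j$. By linear programming duality, the minimum in the lemma is $\sum_ie_i$ plus the largest weight of a *fractional* matching.

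It remains to show that the fractional and integral values agree. Both are continuous in $k$, so we may assume $\rho(k_j,a_j)\ne\rho(k_j,b_j)$ for all $j$. Then $\xi_j+\eta_j>0$ for every feasible $t$.

Take an optimal $t$. By complementary slackness, an optimal fractional matching uses only *tight* edges, those with $t_i+t_j=e_{ij}$. For $\kappa_i>\kappa_j$, put $\sigma=\kappa_i/\nu$ and $\tau=\nu/\kappa_j$. Then (14) becomes

$$\mu_j-\mu_i\le\frac{\eta_i+\xi_j}{\sigma-1}+\frac{\tau}{\tau-1}(\xi_i+\eta_j)\qquad\text{for }\sigma,\tau>1,\ \ \sigma\tau=\frac{\kappa_i}{\kappa_j}, \tag{15}$$

and a tight edge gives equality for some $(\sigma,\tau)$.

Suppose that $\{i,j\}$ and $\{j,h\}$ are tight and $\kappa_i>\kappa_j>\kappa_h$, with equality at $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$. Both coefficients in (15) are positive and decreasing, and $\tau/(\tau-1)>1$. Adding the two equalities therefore gives

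$$\mu_h-\mu_i\ \ge\ \frac{\eta_i+\xi_h}{\sigma_1\sigma_2-1}+\frac{\tau_1\tau_2}{\tau_1\tau_2-1}(\xi_i+\eta_h)+\xi_j+\eta_j .$$

This contradicts (15) for the pair $\{i,h\}$.

Hence each mode has a larger $\kappa$ than all its tight neighbors, or a smaller $\kappa$ than all of them. The tight graph is therefore bipartite. In a bipartite graph every fractional matching is a convex combination of matchings [12, Chapter 18], which proves the lemma. □

Paired covariances belong to the band, so Lemma 1 gives $R_{\rm lin}\ge R_0$.

**Exactness.** Under condition 1 we use the following proposition, which is proved in Appendix A.

**Proposition 1 (Pairing).** *Let $F$ and $M>0$ be real diagonal matrices, and let $W$ be a real polynomial in $M$ of degree at most two. Then*

$$\Phi(P)=\operatorname{Tr}(FP)+\operatorname{Tr}\big(W(M+P)^{-1}\big)$$

*attains its maximum over all orthogonal projections at a paired projection.*

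Take $F=K^2D$, $M=AD^{-1}$ and $W=D^{-1}$. By (4), $\mathcal R(K,S_P)$ differs from $\Phi(P)$ by a term independent of $P$. Dividing condition 1 by $(b_i-a_i)^2$ gives

$$W=\alpha M^2+\beta M(M+I)+\gamma(M+I)^2 .$$

For every $k$, the worst-case regret over the band is therefore attained at a paired $P$. Lemma 1 then gives the result.

Under condition 2 there are no constraints (10), and the program separates into scalar problems. Equating $\rho(k_i,a_i)$ and $\rho(k_i,b_i)$ on $[1/b_i,1/a_i]$ gives its unique solution,

$$k_i=(a_ib_i)^{-1/2},\qquad t_i=\big(a_i^{-1/2}-b_i^{-1/2}\big)^2. \tag{16}$$

For this $K$ the first sum in (12) equals $R_0$.

To bound the second sum, let $P(s)$ project onto the range of $N^{s/2}P$, so that $P(0)=P$ and $P(1)=P'$. This path is a double-bracket flow in the sense of Brockett [13]. With $\Theta=\log N$, it satisfies $\dot P=\frac12(\Theta P+P\Theta)-P\Theta P$. Using $P_{ii}=\sum_j|P_{ij}|^2$,

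$$\frac{d}{ds}\sum_i\mu_iP_{ii}(s)=\sum_{i<j}(\mu_i-\mu_j)(\log\kappa_i-\log\kappa_j)\,|P_{ij}(s)|^2\ \ge0 .$$

The second sum in (12) is thus nonpositive, and the estimator given by (16) attains the lower bound $R_0$. □

If $V^*SV$ is also known to be block diagonal for a given partition of the modes, the same proof applies to each block separately. Blocks of size one recover [1, Theorem 3], since (7), (11) and (16) give the gains

$$\frac1{\lambda_i}\left(1-\frac{1}{\sqrt{(1+\lambda_il_i)(1+\lambda_iu_i)}}\right).$$

With a single block we obtain our principal application.

**Corollary 2.** *The estimator (11) is the linear minimax regret estimator in each of the following cases.*

1. *(Unknown eigenvectors.) $H$ is any matrix of rank $m$, $C_w>0$ is arbitrary, and $C_x$ ranges over all covariances with eigenvalues in $[l,u]$, where $0\le l<u$.*
2. *(Denoising.) $T=\lambda I$, the matrix $L\ge0$ is arbitrary, and $U=cL+dI$ for scalars $c,d$ with $U-L>0$.*

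*Proof.* In the first case (7) holds with $l_i=l$ and $u_i=u$. Then $ua_i-lb_i=(u-l)\lambda_i$, so

$$b_i-a_i=\frac{(ua_i-lb_i)^2}{u-l},$$

which is condition 1.

In the second case $B=cA+d'I$ for a scalar $d'$. If $d'\ne0$, then $b_i-a_i=(b_i-a_i)(b_i-ca_i)/d'$, which is condition 1. If $d'=0$, all $\kappa_i$ are equal and condition 2 holds. □

The second case includes absolute and relative error bounds around an arbitrary nominal covariance. We can also say exactly when the regret found in [1] remains valid on the whole band.

**Corollary 3.** *Under (6),*

$$R_{\rm lin}\ge\sum_i\big(a_i^{-1/2}-b_i^{-1/2}\big)^2,$$

*with equality if and only if there is no discordant pair.*

*In particular, let $H$ have rank $m$ and let $\widetilde C>0$, which need not commute with $T$. Put $\widetilde S=T+T\widetilde CT$ and take $0<\epsilon\le\lambda_{\min}(T\widetilde CT)$. The linear minimax regret estimator over $\|S-\widetilde S\|\le\epsilon$ is*

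$$\hat x=\Big(T^{-1}-\big(\widetilde S^2-\epsilon^2I\big)^{-1/2}\Big)H^*C_w^{-1}y .$$

*Proof.* The unique minimizer of (8) under (9) alone is (16). It has $\xi_i=\eta_i=0$, so it violates (10) if a discordant pair exists. Theorem 1 now gives the first claim.

For the ball, $A=\widetilde S-\epsilon I$ and $B=\widetilde S+\epsilon I$, and the bound on $\epsilon$ ensures $L\ge0$. Both $\kappa_i$ and $\mu_i$ are decreasing functions of the corresponding eigenvalue of $\widetilde S$, so no pair is discordant. □

When $T$ is a multiple of the identity, this ball is the spectral-norm model [1, Eq. (8)], for which [1] treats only the worst-case MSE.

## 4 Example of the Minimax Regret Estimator

In the first case of Corollary 2,

$$\kappa_i=\frac{1+u\lambda_i}{1+l\lambda_i},\qquad \mu_i=\frac{u-l}{(1+l\lambda_i)(1+u\lambda_i)}.$$

The former increases with $\lambda_i$ and the latter decreases. Every pair with $\lambda_i\ne\lambda_j$ is therefore discordant. By Corollary 3, not knowing the eigenvectors strictly increases the minimax regret unless $T$ is a multiple of the identity.

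The increase can be by any factor. Let $m=2$, $l=0$, $u=1$ and $T=\operatorname{diag}(s^2,s^{-2})$ with $s>1$. With known eigenvectors the minimax regret is

$$\sum_i\frac1{\lambda_i}\big(1-(1+\lambda_i)^{-1/2}\big)^2\le\frac{5}{4s^2}.$$

For unknown eigenvectors, apply (5) to the two equally likely covariances $vv^*$ with $v=(\sqrt p,\pm\sqrt{1-p})^{\mathsf T}$. This gives

$$R_{\rm lin}\ge\frac{p}{1+\lambda_1p}+\frac{1-p}{1+\lambda_2(1-p)}-\frac1{1+\lambda_1p+\lambda_2(1-p)} .$$

For $p=1/s$ the right side tends to $1$ as $s\to\infty$. At $s=10$, the minimax regret is below $0.011$ with known eigenvectors and above $0.81$ with unknown ones.

The estimator changes as well. Let $m=2$ with a discordant pair, and take $K$ from (16). Since (4) is strictly convex in $S$, every worst covariance has the form $S_P$, and by (13) it has $\operatorname{Tr}P=1$. If $K$ were minimax, an optimal distribution in (5) would be supported on these covariances and would satisfy $ES=K^{-1}$. That requires $EP_{ii}=1/(1+\sqrt{\kappa_i})<1/2$ for both $i$, which is impossible. Thus the estimator of [1] is never minimax over the band in this case.

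## 5 Nonlinear Minimax Regret Estimation

Now let $x$ and $w$ be independent Gaussian vectors, circularly symmetric in the complex case. Let $R_{\rm all}$ be the infimum, over all measurable estimators, of the worst-case regret on (2).

In the real scalar model the minimax regret estimator is nonlinear [1, Section 7]. With known eigenvectors and identical modes, applying it to each mode improves on the linear estimator by a fixed fraction in every dimension. This advantage disappears on the full band. The following theorem, proved in Appendix B, needs neither condition of Theorem 1.

**Theorem 4.** *For every $\delta\in(0,1)$ there is a sequence $\epsilon_m\to0$ with the following property. If $x,w$ are independent and Gaussian, $A$ and $B$ commute, and*

$$\delta I\le A,\qquad A+\delta I\le B\le\delta^{-1}I, \tag{17}$$

*then*

$$(1-\epsilon_m)R_{\rm lin}\le R_{\rm all}\le R_{\rm lin}.$$

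In particular, fix $l<u$ and let the eigenvalues of $T$ stay in a compact subset of $(0,\infty)$. For Gaussian data, the estimator (11) is then asymptotically minimax over $lI\le C_x\le uI$ among all estimators.

## 6 Conclusion

With common eigenvalue bounds and any known $H$ of full column rank, the linear minimax regret problem can be solved exactly without knowing the signal eigenvectors. The worst covariance is found by a matching problem, whose dual adds at most one convex constraint per pair of modes to the program of [1].

Several cases remain open. For commuting endpoints that satisfy neither condition of Theorem 1, we have proved only $R_{\rm lin}\ge R_0$, and we do not know whether equality always holds. We have not treated noncommuting endpoints or an uncertain $H$, and Theorem 4 gives no rate of convergence.

## A Proof of Proposition 1

We show that a maximizer with an irreducible block of size three or more lies on a circle of maximizers whose diagonals differ. This cannot happen for generic $F$.

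**Reductions.** Put $J=M+P$ and $Y=J^{-1}$. From $M=J-P$ and $P^2=P$,

$$\operatorname{Tr}(MY)=m-\operatorname{Tr}(PY),\qquad \operatorname{Tr}(M^2Y)=\operatorname{Tr}M-\operatorname{Tr}P+\operatorname{Tr}(PY).$$

Thus $\operatorname{Tr}((M^2+M)Y)$ is a constant minus $\operatorname{Tr}P$. After changing $F$ by a multiple of $I$, we may assume

$$W=\omega_0I+\omega_1M .$$

The paired projections form a compact set, so the maxima of $\Phi$ over all projections and over paired projections are both continuous in $(M,F)$. It suffices to prove that they are equal on a dense set. We may therefore assume that $M$ has distinct diagonal entries.

For fixed $M$, the value $\max_P\Phi(P)$ is a convex function of the diagonal of $F$, and the diagonal of each maximizer is a subgradient. A finite convex function is differentiable almost everywhere. We may therefore also assume that

$$\text{all maximizers have the same diagonal.} \tag{18}$$

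Take a maximizer and split it into its smallest coordinate blocks. Since $\Phi$ is additive over blocks, each block maximizes its own subproblem, and that subproblem also satisfies (18). It is thus enough to derive a contradiction when $P$ is a single block and $m\ge3$. The invariant subspaces of $M$ are coordinate subspaces, so in this case

$$\text{no subspace of dimension one or two is invariant under both }M\text{ and }P. \tag{19}$$

**A commuting pair.** For a small Hermitian perturbation $\Delta$,

$$\Phi(P+\Delta)=\Phi(P)+\operatorname{Tr}\big((F-YWY)\Delta\big)+\operatorname{Tr}(YWY\Delta Y\Delta)+O(\|\Delta\|^3). \tag{20}$$

Stationarity under unitary conjugation of $P$ gives $[F-YWY,P]=0$. Define the Hermitian matrix

$$Z=\omega_0(YPY^2+Y^2PY)+\omega_1(YPY-YPYPY).$$

We have $YWY=\omega_0Y^2+\omega_1(Y-YPY)$. Direct multiplication gives

$$[YPY^2+Y^2PY,J]=[Y^2,P],\qquad [YPY,J]=[Y,P],\qquad [YPYPY,J]=[YPY,P].$$

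Therefore $[Z,J]=[YWY,P]=[F,P]=[F,J]$, where the last step uses $[F,M]=0$. Hence $F-Z$ commutes with $J$, and so with $Y$.

Let $\sigma$ be the smallest eigenvalue of $Y$. Choose a unit vector $z$ with $Yz=\sigma z$ that is also an eigenvector of $F-Z$. Write

$$Pz=pz+g,\qquad g\perp z,\qquad \|g\|^2=p(1-p).$$

The subspace $\mathcal V=\operatorname{span}\{z,g\}$ is invariant under $P$, and

$$Mz=(\sigma^{-1}-p)z-g\in\mathcal V. \tag{21}$$

If $Yg=\sigma g$, then $\mathcal V$ is also invariant under $J$ and hence under $M$, contrary to (19). So $g\ne0$, $0<p<1$, and, because $\sigma$ is the smallest eigenvalue,

$$s_1:=g^*Yg>\sigma p(1-p). \tag{22}$$

**A direction of zero curvature.** Consider the projections

$$P_\theta=e^{\mathrm i\theta zz^*}Pe^{-\mathrm i\theta zz^*}=P+(e^{\mathrm i\theta}-1)zg^*+(e^{-\mathrm i\theta}-1)gz^*.$$

By (20) and $g^*Yz=0$, the coefficient of $\theta^2$ in $\Phi(P_\theta)$ is

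$$-\operatorname{Re}g^*Fz+\operatorname{Re}g^*YWYz+s_1\,z^*YWYz+\sigma\,g^*YWYg. \tag{23}$$

Put $s_2=g^*Y^2g$ and $s_3=g^*YPYg$. Since $g^*(F-Z)z=0$,

$$\begin{aligned}
g^*Fz=g^*Zz&=\omega_0(\sigma^2s_1+\sigma s_2)+\omega_1(\sigma s_1-p\sigma^2s_1-\sigma s_3),\\
g^*YWYz&=-\omega_1\sigma s_1,\\
z^*YWYz&=\omega_0\sigma^2+\omega_1(\sigma-p\sigma^2),\\
g^*YWYg&=\omega_0s_2+\omega_1(s_1-s_3).
\end{aligned}$$

Substitution shows that (23) is zero.

**A circle of maximizers.** The restriction of $P$ to $\mathcal V$ has rank one. Let $P_\perp$ be the part of $P$ on $\mathcal V^\perp$, and put $J_\perp=M+P_\perp$. The projections

$$\Sigma=\{P_\perp+vv^*:\ v\in\mathcal V,\ \|v\|=1\}$$

form a round sphere in a three-dimensional affine space. This sphere contains every $P_\theta$. On $\Sigma$, the function

$$\det(J_\perp+vv^*)=\det(J_\perp)\,(1+v^*J_\perp^{-1}v)$$

is affine in $vv^*$. Its logarithmic derivative at $P$ in a direction $\Delta$ is $\operatorname{Tr}(Y\Delta)$.

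This derivative vanishes on $\mathrm i(zg^*-gz^*)$, the nonzero tangent of $P_\theta$. Another tangent to $\Sigma$ is $v_1v_2^*+v_2v_1^*$, with $v_1=Pz$ and $v_2=(I-P)z$. There the derivative is $2(\sigma p(1-p)-s_1)$, which is nonzero by (22). The level set of the determinant through $P$ is therefore a circle $\Gamma\subset\Sigma$ of positive radius, tangent to $P_\theta$ at $P$.

On $\Gamma$ the denominator in

$$(J_\perp+vv^*)^{-1}=J_\perp^{-1}-\frac{J_\perp^{-1}vv^*J_\perp^{-1}}{1+v^*J_\perp^{-1}v}$$

is constant, so $\Phi$ is affine there. In terms of the angle $\varphi$ measured from $P$, it equals $\Phi(P)+d_1\sin\varphi+d_2(1-\cos\varphi)$.

Since $P$ is a critical point of $\Phi$ on $\Sigma$, we have $d_1=0$. At a critical point, the second derivative along a curve depends only on its tangent, so the vanishing of (23) gives $d_2=0$. Every point of $\Gamma$ is thus a maximizer.

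**The contradiction.** Any circle of positive radius in $\Sigma$ can be written as $v=\psi+e^{\mathrm i\varphi}\chi$, with nonzero orthogonal $\psi,\chi\in\mathcal V$. By (18), each $|\psi_j+e^{\mathrm i\varphi}\chi_j|^2$ is independent of $\varphi$. Hence $\psi$ and $\chi$ have disjoint supports.

Write $z=\zeta_1\psi+\zeta_2\chi$. Since $M$ is diagonal and $Mz\in\mathcal V$, restricting to the two supports gives

$$\zeta_1M\psi\in\mathbb C\psi,\qquad \zeta_2M\chi\in\mathbb C\chi.$$

If $\zeta_1\zeta_2=0$, then $z$ is an eigenvector of $M$, which contradicts (21) because $g\ne0$. Otherwise $\psi$ and $\chi$ are both eigenvectors of $M$. Then $\mathcal V$ is invariant under $M$, which contradicts (19). □

## B Proof of Theorem 4

Only the lower bound needs proof. We work in the basis $V$, and $C$ denotes constants that depend only on $\delta$. Corollary 3 and (17) give $R_{\rm lin}\ge m/C$, and (5) gives $R_{\rm lin}\le Cm$. It suffices to show that $R_{\rm lin}-R_{\rm all}=o(m)$ uniformly.

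**Lemma 2.** *Partition the modes into $q$ classes, on each of which $(a_i,b_i)$ is constant. For $S$ in the band, let $\bar S$ be the diagonal matrix obtained by averaging the diagonal of $S$ within each class. Then*

$$R_{\rm all}\ge\operatorname{Tr}S^{-1}-\operatorname{Tr}\bar S^{-1}-Cq .$$

*Proof.* Let $Q$ be block diagonal, with an independent Haar unitary on each class. Take $S'=QSQ^*$, which lies in the band, as the random true covariance of $r$.

For Gaussian data the regret of $\hat x$ is its mean squared distance from $(T^{-1}-S'^{-1})r$. The residual $y-HT^{-1}r$ is independent of $(S',r)$. With $e=(S'^{-1}-\bar S^{-1})r$, the average regret of every estimator is therefore at least

$$E\|e\|^2-E\|E[e\mid r]\|^2 .$$

Since $Q$ commutes with $\bar S$, the first term is $\mathcal R(\bar S^{-1},S)=\operatorname{Tr}S^{-1}-\operatorname{Tr}\bar S^{-1}$.

Let $r_c,e_c$ be the parts of $r,e$ in a class of size $d$. The joint law of $(r,e)$ is invariant under unitaries acting on that class, so $E[e_c\mid r]$ is a multiple of $r_c$. By Jensen's inequality,

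$$E\|E[e_c\mid r]\|^2\le E\,\frac{|r_c^*e_c|^2}{\|r_c\|^2}. \tag{24}$$

Given $Q$, the variable $r_c^*e_c$ is a quadratic form in a standard Gaussian vector, with a matrix of rank at most $d$ and norm at most $C$. Its mean is zero by the definition of $\bar S$. Hence $E|r_c^*e_c|^4\le Cd^2$.

The conditional covariance of $r_c$ is at least $\delta I$, so $E\|r_c\|^{-4}\le C/d^2$ for $d\ge5$. The Cauchy–Schwarz inequality then bounds (24) by $C$. For $d\le4$, (24) is at most $E\|e_c\|^2\le C$. Summing over the classes proves the lemma. □

We also need a continuity estimate. Suppose $(a_i,b_i)$ and $(a_i',b_i')$ both satisfy (17) with $\delta/2$ in place of $\delta$. For fixed $0\le X\le I$, passing from one to the other moves $A+D^{1/2}XD^{1/2}$ by at most $C\sum_i(|a_i-a_i'|+|b_i-b_i'|)$ in trace norm. By (5),

$$|R_{\rm lin}-R'_{\rm lin}|\le C\sum_i\big(|a_i-a_i'|+|b_i-b_i'|\big). \tag{25}$$

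Suppose the theorem fails. Then some sequence of instances has $m\to\infty$ and $R_{\rm lin}-R_{\rm all}\ge2\epsilon m$, for a fixed $\epsilon>0$.

Round each $a_i$ up and each $b_i$ down to a fixed fine grid. This shrinks the band, so $R_{\rm all}$ does not increase. By (25), the gap remains at least $\epsilon m$. The pairs $(a_i,b_i)$ now take a fixed finite number $q$ of values, which we call types. Pass to a subsequence along which the proportion of each type $c$ tends to a limit $\theta_c$, and $R_{\rm lin}/m$ tends to a limit $R>0$.

Fix $0<\gamma<R$. Take a member of the sequence with large dimension $m_0$, and reassign its modes with $\theta_c=0$ to a type with positive limit. By (25), if $m_0$ is large enough, the resulting band has at most $(1+\gamma)\theta_cm_0$ modes of each type $c$ and linear minimax regret above $(R-\gamma)m_0$.

Approximating an optimal distribution in (5), we find $S_1,\dots,S_\ell$ in this band such that

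$$\frac1\ell\sum_j\operatorname{Tr}S_j^{-1}-\operatorname{Tr}\Big(\frac1\ell\sum_jS_j\Big)^{-1}>(R-\gamma)m_0 .$$

Let $S_\oplus$ be their direct sum, and take the types as classes. Averaging within classes is an average of unitary conjugations, so by convexity it cannot increase the trace of the inverse. Therefore

$$\operatorname{Tr}S_\oplus^{-1}-\operatorname{Tr}\bar S_\oplus^{-1}>(R-\gamma)\ell m_0 .$$

Every sufficiently late member of the sequence has enough modes of each type to hold

$$N_m=\left\lfloor\frac{m}{(1+2\gamma)\ell m_0}\right\rfloor$$

disjoint copies of $S_\oplus$. Let $S$ consist of these copies, with diagonal entries $a_i$ on the remaining modes. Group the used and the remaining modes separately by type, which gives at most $2q$ classes. Lemma 2 yields

$$R_{\rm all}\ge N_m(R-\gamma)\ell m_0-2Cq .$$

Thus $\liminf R_{\rm all}/m\ge(R-\gamma)/(1+2\gamma)$. Letting $\gamma\to0$ contradicts the gap $\epsilon m$. □
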